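# Dual ascent attains the integrality gap for the $S$-labeling problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $S$-labeling problem, also known as min sum vertex cover, the nodes of a graph receive the labels $1,\dots,|V|$ and each edge pays the smaller label of its end-nodes. Sinnl proposed a dual ascent heuristic for this problem and observed that its bounds come close to those of linear programming (LP) at a fraction of the runtime. We ask how much dual ascent has to lose in the worst case.

We show that it has to lose nothing, provided that edges may be deactivated gradually. One greedily built fractional matching yields, in $O(|V|+|E|\log|V|)$ operations, an ascent bound $z^D$ and a random labeling of expected value at most $\frac{16}{9}z^D$. A deterministic version takes $O(|V||E|)$ operations. The factor $16/9$, previously obtained by solving and rounding the LP, is optimal for any dual solution, even with Sinnl's triangle inequalities. For every $k$, the first $k$ nodes of the same random labeling cover in expectation at least $3/4$ as many edges as the best $k$ nodes. The labeling also attains the asymptotic integrality gap, which we determine, for all $\ell_p$-norms of the edge costs at once.

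## 1. Introduction and motivation

Dual ascent algorithms replace the solution of an LP-relaxation by a combinatorial construction of a feasible dual solution. They have a long record in exact optimization, e.g., for facility location [6] and Steiner trees [17], and their quality is usually assessed by experiment. In this work, we determine their worst-case quality for the following problem.

**Definition 1 (The $S$-labeling problem).** Let $G=(V,E)$ be a graph with $n$ nodes, $m\ge1$ edges and maximum degree $\Delta$. A labeling is a bijection $\phi:V\to\{1,\dots,n\}$. An edge $e=\{u,v\}$ has cost $c_\phi(e)=\min\{\phi(u),\phi(v)\}$. We seek a labeling $\phi^*$ minimizing $SL_\phi=\sum_e c_\phi(e)$.

Fertin, Rusu and Vialette [8] studied the problem under this name. Under the name *min sum vertex cover*, Feige, Lovász and Tetali [7] gave a 2-approximation by rounding a time-indexed LP. Bansal, Batra, Farhadi and Tetali [2] improved the rounding to $16/9$ and proved that this is the integrality gap. Biniaz et al. [3] report it as the best known factor for general graphs. Both algorithms solve an LP with $\Theta(nm)$ variables.

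Sinnl [15] developed exact methods based on a formulation (F2) with an equivalent relaxation, strengthened by inequalities for the triangles of $G$. He also gave a dual ascent heuristic that maintains a shrinking set of *active* edges. Its simple version takes $O(n^2m)$ time and is exact on paths, cycles and perfect trees. Its extended version takes $O(\Delta n^2m)$ time and performed well enough for him to suggest building a branch-and-bound on it. To the best of our knowledge, it has not been asked whether an ascent of this form can have a guarantee on all graphs, or what the best guarantee is.

Two related objectives will also appear.

- In *maximum $k$-vertex cover*, $k$ nodes should cover as many edges as possible. The greedy order achieves $1-1/e$ for all $k$. For one given $k$, LP rounding achieves $3/4$ [1] and semidefinite programming achieves $0.92$ [12]. Bonnet et al. [5] asked how far combinatorial algorithms can compete, and improved on the greedy algorithm for bipartite graphs.
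- Orderings that are good for all $\ell_p$-norms of the cover times were studied in [11] and [2]. For set systems, the greedy order achieves $(p+1)^{1+1/p}$ [2].

**Contribution and paper outline.** In Section 2, we show that every positive fractional matching defines an ascent with gradually deactivated edges, and we choose one greedily. Its value is denoted by $z^D$. Section 3 contains our main result,
$$z^D\le z_{LP}\le SL_{\phi^*}\le\tfrac{16}{9}\,z^D .$$
The factor is that of [2], but it now holds against a weaker, combinatorial bound, and both the bound and the labeling are found in near-linear time.

Section 4 proves the simultaneous $3/4$-guarantee for maximum $k$-vertex cover, and the factor $\big(\frac{2p+2}{p+2}\big)^{1+1/p}<2$ for the $\ell_p$-norm, up to one label per edge. We are not aware of earlier proofs of either. It also treats ascents in which every edge is fully active or inactive, as in [15]. For these we obtain a constant factor on all graphs, and $16/9+o(1)$ when $SL_{\phi^*}/n^2\to\infty$. Section 5 gives matching triangle-free instances, and Section 6 concludes. Runtimes count arithmetic operations and random draws.

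## 2. A dual ascent approach based on fractional matchings

We write $x_+=\max\{x,0\}$. Let $R_\phi(k)$ be the number of edges with $c_\phi(e)>k$, which we call *uncovered* after $k$ labels. Then $SL_\phi=\sum_{k\ge0}R_\phi(k)$.

### 2.1 Formulation (F2) and its dual

With $k$ ranging over $1,\dots,n$, the LP-relaxation of (F2) is
$$
\begin{aligned}
z_{LP}=\min\ &\sum_{e}\sum_k k\,d_e^k\\
&\sum_v x_v^k=1\ \ \forall k,\qquad \sum_k x_v^k=1\ \ \forall v,\qquad \sum_k d_e^k=1\ \ \forall e,\\
&d_e^k\le x_u^k+x_v^k\ \ \forall k,\ \forall e=\{u,v\},\qquad x,d\ge0 .
\end{aligned}
$$
Its dual maximizes $\sum_k\alpha_k+\sum_v\beta_v+\sum_e\gamma_e$ subject to
$$\alpha_k+\beta_v+\sum_{e\ni v}\delta_e^k\le0,\qquad \gamma_e-\delta_e^k\le k,\qquad \delta_e^k\ge0 .$$

**Definition 2 (Ascent).** An *ascent* consists of activities $1\ge a_e^1\ge\dots\ge a_e^n\ge0$ for each edge, and numbers $b_k\ge\max_v\sum_{e\ni v}a_e^k$. It is *integral* if all activities and all $b_k$ are integers.

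An ascent defines the dual solution
$$\alpha_l=-\sum_{k\ge l}b_k,\qquad \beta_v=0,\qquad \gamma_e=1+\sum_k a_e^k,\qquad \delta_e^l=\sum_{k\ge l}a_e^k .$$
The first dual constraint follows from the choice of $b_k$. The second holds because $\gamma_e-\delta_e^l=1+\sum_{k<l}a_e^k\le l$. The value of the solution is
$$m+\sum_{k=1}^n\Big(\sum_e a_e^k-k\,b_k\Big).\tag{1}$$

Both heuristics of [15] construct integral ascents. The simple one keeps all edges active, with $b_k=\Delta$, until it stops, and has value $\sum_{k\ge0}(m-k\Delta)_+$. It has no constant guarantee. On a star with $s$ edges together with $s$ isolated edges it gives $3s$, whereas $SL_{\phi^*}\ge s(s+1)/2$.

### 2.2 The ascent of a fractional matching

Let $f$ be a positive fractional matching, i.e., $f_e>0$ for all edges and $\sum_{e\ni v}f_e\le1$ for all nodes. Put $T=\sum_ef_e\le n/2$. Partition $[0,T)$ into consecutive half-open intervals $I_e$ of length $f_e$, in order of nondecreasing $f_e$. Define
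$$b(s)=\begin{cases}1/f_e& s\in I_e,\\ 0& s\ge T,\end{cases}\qquad\qquad r(t)=\int_t^\infty b(s)\,ds .$$
Then $b$ is nonincreasing, $r$ is convex and $r(0)=m$. For every $t\ge0$,
$$\sum_e\min\{1,b(t)f_e\}=\int_0^\infty\min\{b(s),b(t)\}\,ds=t\,b(t)+r(t).\tag{2}$$

**Theorem 1.**

(i) *The choice $a_e^k=\min\{1,b(k)f_e\}$, $b_k=b(k)$ is an ascent of value*
$$z^D(f)=\sum_{k\ge0}r(k)\ \ge\ \frac m2+\int_0^\infty s\,b(s)\,ds .$$

(ii) *Every feasible solution of the LP-relaxation satisfies $\sum_e\sum_{l>k}d_e^l\ge r(k)$ for all integers $k\ge0$. In particular, $R_\phi(k)\ge r(k)$ for every labeling $\phi$.*

*Proof.* (i) The activities are nonincreasing in $k$, and $\sum_{e\ni v}a_e^k\le b(k)\sum_{e\ni v}f_e\le b(k)$. By (2), the $k$-th summand of (1) is $r(k)$. Convexity gives $\int_k^{k+1}r\le\frac12(r(k)+r(k+1))$. Summing over $k\ge0$ and using $\int_0^\infty r=\int_0^\infty s\,b(s)\,ds$ proves the inequality.

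(ii) Let $y_e=\sum_{l\le k}d_e^l\in[0,1]$. Then $\sum_ef_ey_e\le\sum_v\sum_{l\le k}x_v^l\le k$. Moreover, $y_e\le b(k)f_ey_e+1-\min\{1,b(k)f_e\}$. Summing over the edges and applying (2) gives $\sum_ey_e\le m-r(k)$. ∎

### 2.3 Choosing the fractional matching

The simple heuristic of [15] has the value of the constant matching $f\equiv1/\Delta$. This matching results from raising all edges uniformly until the first node is saturated. Algorithm 1 continues from there, and stops each edge only when one of its own end-nodes is saturated. The same process is used in primal-dual algorithms for partial vertex cover [10, 13].

> **Algorithm 1: Construction of the fractional matching**
>
> **input:** graph $G=(V,E)$
> **output:** matching $f$, node set $W$, levels $\theta_v$ for $v\in W$
>
> 1. Set $H\gets G$, $W\gets\emptyset$ and $load(v)\gets0$ for all $v$.
> 2. While $H$ has an edge:
>    - Choose $v$ with $\deg_H(v)>0$ minimizing $(1-load(v))/\deg_H(v)$. Call the minimum $\theta_v$.
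>    - For each edge $e=\{u,v\}$ of $H$, set $f_e\gets\theta_v$ and add $\theta_v$ to $load(u)$.
>    - Delete $v$ from $H$ and add it to $W$.

**Theorem 2.** *Algorithm 1 runs in $O(n+m\log n)$ time and produces the levels in nondecreasing order. Moreover:*

- (P1) *$f$ is a fractional matching with $f_e\ge1/\Delta$ for all $e$;*
- (P2) *$\sum_{e\ni v}f_e=1$ for all $v\in W$;*
- (P3) *every edge can be written as $e=\{u,v\}$ with $u\in W$ and $f_e=\theta_u$, where either $v\notin W$ or $\theta_v\ge\theta_u$.*

*Proof.* Let $\theta$ be the most recent level, with $\theta=1/\Delta$ initially. We claim that $load(u)+\theta\deg_H(u)\le1$ for every node $u$ of $H$. This holds initially, and it implies that the next level is at least $\theta$. By minimality, the inequality also holds with the next level in place of $\theta$. Fixing an edge at that level leaves the left-hand side unchanged. This proves the claim, the monotonicity and (P1).

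Property (P2) follows from the definition of $\theta_v$. For (P3), let $u$ be the end-node deleted first. A binary heap with one update per edge gives the runtime. ∎

From now on, $f$ is the output of Algorithm 1 and $z^D=z^D(f)$. One pass through the sorted edges computes $z^D$, and $f$ represents the dual solution implicitly. By (P1), $b\le\Delta$ and hence $r(k)\ge(m-k\Delta)_+$. Thus $z^D$ is never below the simple bound of [15], and it is exact wherever that bound is.

## 3. Analyzing the dual bound

### 3.1 A labeling algorithm

For $\lambda\ge0$, put
$$q_v(\lambda)=\min\{1,\lambda\theta_v\}\quad(v\in W),\qquad\qquad q_v(\lambda)=1\quad(v\notin W).$$
Let $w=|W|$. On the interval $[0,1/\min_{v\in W}\theta_v]$, the function $\sum_v(1-q_v(\lambda))$ decreases continuously and strictly from $w$ to $0$. Hence this interval contains unique values $\lambda_0>\dots>\lambda_w=0$ such that the numbers $q_v^k=q_v(\lambda_k)$ satisfy
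$$\sum_v(1-q_v^k)=k.\tag{3}$$
Note that $q_v^0=1$, and that $q_v^k>0$ for $k<w$.

We want node $v$ to be unlabeled after $k$ steps with probability $q_v^k$. Algorithm 2 does this with the elimination procedure of Tillé [16] from survey sampling. We prove the properties that we need.

> **Algorithm 2: Randomized labeling**
>
> **input:** node set $W$ and levels $\theta$ from Algorithm 1
> **output:** labeling $\phi$
>
> 1. For $k=1,\dots,w$, give label $k$ to one unlabeled node, choosing $v$ with probability $\pi_v^k=1-q_v^k/q_v^{k-1}$.
> 2. Distribute the unused labels over $V\setminus W$ in any order.

Put $Q_k=\sum_{\{u,v\}\in E}q_u^kq_v^k$ for $k\le w$, and $Q_k=0$ for $k>w$. Since $W$ is a vertex cover, $Q_w=0$ as well.

**Theorem 3.** *Algorithm 2 is well defined, runs in $O(n)$ time, and satisfies $\mathbb E\,R_\phi(k)\le Q_k$ for all $k\ge0$.*

*Proof.* Clearly $0\le\pi_v^k\le1$. We show that these numbers sum to one over the unlabeled nodes, whatever happened before step $k$.

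Let $P=\{v:q_v^{k-1}<1\}$. The $k-1$ labeled nodes lie in $P$, as each was chosen with positive probability. By (3), the number of unlabeled nodes in $P$ is $|P|-(k-1)=\sum_{v\in P}q_v^{k-1}$. All nodes of $P$ have $\pi_v^k=1-\lambda_k/\lambda_{k-1}$. The unlabeled ones therefore have total probability $\sum_{v\in P}(q_v^{k-1}-q_v^k)$. A node outside $P$ is unlabeled and has $\pi_v^k=q_v^{k-1}-q_v^k$. By (3), the overall sum is one.

If $u$ and $v$ are both unlabeled before step $k$, they remain so with probability
$$1-\pi_u^k-\pi_v^k\le(1-\pi_u^k)(1-\pi_v^k).\tag{4}$$
By induction, $\{u,v\}$ is uncovered after $k\le w$ steps with probability at most $q_u^kq_v^k$. Only nodes of $W$ are chosen, so all edges are covered after $w$ steps.

If $j$ nodes have $q_v^k<1$, then $\lambda_k$ is $j-k$ divided by the sum of the $j$ smallest levels. As $j$ is nondecreasing in $k$, one pass finds all $\lambda_k$. Step $k$ chooses either a uniformly random unlabeled node of $P$ or one of the nodes just entering $P$. Each node enters at most once, which gives the runtime. ∎

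### 3.2 Bounding the number of uncovered edges

For $t\ge0$, define
$$C(t)=\inf\Big\{\int_0^\infty(1-h(s))^2\,b(s)\,ds\ :\ h:[0,\infty)\to[0,1]\text{ measurable},\ \int_0^\infty h\le\frac t2\Big\}.$$
The function $C$ is nonincreasing. It is convex, because the objective is convex in $h$ and the constraints are linear in $(h,t)$. For $p\ge1$, put
$$\kappa_p=\frac{2p+2}{p+2}.$$

**Theorem 4.**

(i) *$Q_k\le C(k)$ for all integers $k\ge0$.*

(ii) *$\displaystyle\int_0^\infty p\,t^{p-1}C(t)\,dt\le\kappa_p^{\,p+1}\int_0^\infty s^p\,b(s)\,ds$ for all $p\ge1$.*

*Proof.* (i) We may assume $k<w$. Write $\lambda=\lambda_k$ and $q_v=q_v^k$. The key observation is that every edge $e=\{u,v\}$ satisfies
$$q_uq_v+\lambda f_e\,(2-q_u-q_v)=1-(1-\lambda f_e)_+^2 .\tag{5}$$
To see this, name the end-nodes as in (P3) and put $y=\lambda f_e$. If $y\ge1$, then $q_u=q_v=1$ and both sides equal one. If $y<1$, then $q_u=y$. The left-hand side is then $yq_v+y(2-y-q_v)=2y-y^2$, regardless of $q_v$.

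Only nodes of $W$ can have $q_v<1$. Thus (P2) and (3) give
$$\sum_{e=\{u,v\}}f_e\,(2-q_u-q_v)=\sum_v(1-q_v)\sum_{e\ni v}f_e=k .$$
Summing (5) over the edges yields
$$Q_k+\lambda k=\sum_e\big(1-(1-\lambda f_e)_+^2\big).\tag{6}$$

For $y\ge0$ and $\eta\in[0,1]$, we have $1-(1-y)_+^2\le(1-\eta)^2+2\eta y$. Indeed, the difference is $(1-\eta-y)^2$ if $y\le1$, and at least $\eta^2$ otherwise.

Let $h$ be feasible for $C(k)$. For $s\in I_e$, apply this inequality with $y=\lambda f_e$ and $\eta=h(s)$. Multiply by $b(s)=1/f_e$, integrate over $I_e$, and sum over $e$. With (6), we obtain
$$Q_k+\lambda k\le\int_0^T(1-h)^2\,b+2\lambda\int_0^Th\le\int_0^\infty(1-h)^2\,b+\lambda k .$$

(ii) Write $\kappa=\kappa_p$. For $t>0$, take $h(s)=\big(1-(\kappa s/t)^{p+1}\big)_+$. For $p=1$, this function plays the role of the kernel in [2]. Its integral is $\frac t\kappa\cdot\frac{p+1}{p+2}=\frac t2$, so
$$C(t)\le\int_0^\infty\min\{1,(\kappa s/t)^{2p+2}\}\,b(s)\,ds .$$
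The claim follows by exchanging the order of integration, since
$$\int_0^\infty p\,t^{p-1}\min\{1,(\kappa s/t)^{2p+2}\}\,dt=(\kappa s)^p\Big(1+\frac p{p+2}\Big)=\kappa^{p+1}s^p .\qquad∎$$

### 3.3 The factor 16/9

**Theorem 5.** *Algorithms 1 and 2 compute, in $O(n+m\log n)$ time, the ascent value $z^D$ and a labeling $\phi$ with*
$$\mathbb E\,SL_\phi\le\frac{16}{9}\,z^D-\frac{19}{72}\,m .$$
*A labeling satisfying the same bound can be found deterministically in $O(nm)$ time.*

*Proof.* By Theorem 3, $\mathbb E\,SL_\phi\le\sum_{k\ge0}Q_k$. Convexity gives $C(k)\le\int_{k-1/2}^{k+1/2}C$ for $k\ge1$.

Since $(1-h)^2\ge1-2h$ and $b\le\Delta\le m$, we also have $C(t)\ge m(1-t)$. Hence $\int_0^{1/2}C\ge3m/8$. We now use Theorem 4 with $p=1$, where $\kappa_1^2=16/9$, and then Theorem 1(i):
$$\sum_{k\ge0}Q_k\le m+\int_{1/2}^\infty C\le\frac{5m}{8}+\frac{16}{9}\int_0^\infty s\,b(s)\,ds\le\frac{5m}{8}+\frac{16}{9}\Big(z^D-\frac m2\Big).$$
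This is the stated bound.

For the deterministic version, define weights for each edge $e=\{u,v\}$ by
$$\omega_e^w=1,\qquad \omega_e^{k-1}=1+(1-\pi_u^k)(1-\pi_v^k)\,\omega_e^k .$$
After $k$ steps, let
$$\Phi_k=\sum_{j<k}R_\phi(j)+\sum_{e\text{ uncovered}}\omega_e^k .$$
Then $\Phi_0=\sum_kQ_k$ and $\Phi_w=SL_\phi$. By (4), the expectation of $\Phi_k$ over the random choice in step $k$ is at most $\Phi_{k-1}$.

Instead of choosing at random, take the unlabeled node with $\pi_v^k>0$ whose uncovered edges have the largest total weight $\omega^k$. This minimizes $\Phi_k$ over the possible outcomes, so $\Phi_k\le\Phi_{k-1}$. The weights and the choices take $O(nm)$ time in total. ∎

**Example 1.** Consider the $3\times3$ grid. In [15], the simple and the extended heuristic give 24 and 27, the LP-relaxation gives $29.67$, and the optimum is 30.

Algorithm 1 selects the center at level $1/4$ and then its four neighbors at level $3/8$. Thus $b=4$ on $[0,1)$ and $b=8/3$ on $[1,4)$, and
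$$z^D=12+8+\tfrac{16}3+\tfrac83=28 .$$
Here $\lambda_1=16/7$. Algorithm 2 gives label one to the center with probability $3/7$ and to each of its neighbors with probability $1/7$. The other four nodes of $W$ follow in uniformly random order. If the center gets label $1,2,3,4,5$, the value is $32,33,33,32,30$, respectively. Hence $\mathbb E\,SL_\phi=32$.

## 4. Additional guarantees

### 4.1 All prefixes and all $\ell_p$-norms

Algorithm 2 does not depend on the function $h$ used in its analysis. Different choices of $h$ therefore give different guarantees for the same random labeling. Let $z_p$ be the value of the LP-relaxation with costs $k^p$ in place of $k$, so that $z_p\le\min_\phi\sum_ec_\phi(e)^p$.

**Theorem 6.** *The labeling $\phi$ of Algorithm 2 has the following properties.*

(i) *For every $k\le n$, the expected number of edges covered by its first $k$ nodes is at least $3/4$ of the maximum number covered by any $k$ nodes.*

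(ii) *For every $p\ge1$,*
$$\Big(\mathbb E\sum_ec_\phi(e)^p\Big)^{1/p}\le\min\Big\{\kappa_p^{\,1+1/p}\,z_p^{1/p}+m^{1/p},\ \ 2\,z_p^{1/p}\Big\}.$$

*Proof.* By Theorems 3 and 4, $\mathbb E\,R_\phi(k)\le C(k)$.

(i) Taking $h=1/2$ on $[0,k]$ and $h=0$ elsewhere gives $C(k)\le\frac14(m-r(k))+r(k)$. Thus at least $\frac34(m-r(k))$ edges are covered in expectation. By Theorem 1(ii), no $k$ nodes cover more than $m-r(k)$ edges.

(ii) Theorem 1(ii) gives
$$z_p\ge\sum_{k\ge0}\big((k+1)^p-k^p\big)\,r(k)=\int_0^\infty\lceil s\rceil^p\,b(s)\,ds.\tag{7}$$
Since $C$ is nonincreasing, Theorem 4(ii) and (7) give
$$\mathbb E\sum_e(c_\phi(e)-1)^p=\sum_{k\ge1}\big(k^p-(k-1)^p\big)\,\mathbb E\,R_\phi(k)\le\int_0^\infty p\,t^{p-1}C(t)\,dt\le\kappa_p^{\,p+1}z_p .$$
Minkowski's inequality yields the first bound.

For the second bound, let $h$ be the indicator function of $[0,j]$. This shows $C(2j+1)\le C(2j)\le r(j)$. By (7),
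$$\mathbb E\sum_ec_\phi(e)^p\le\sum_{j\ge0}\big((2j+2)^p-(2j)^p\big)\,r(j)\le2^pz_p .\qquad∎$$

The factor $\kappa_p^{1+1/p}$ is $16/9$ for $p=1$ and $(3/2)^{3/2}<1.84$ for $p=2$. It is always below two, because $(1+\frac1{p+1})^{p+1}>2$.

### 4.2 Integral ascents

We now return to active *sets* of edges. Let $z^I$ be the largest value of an integral ascent.

**Theorem 7.** *We have $z^I\ge z^D-6n\sqrt{z^D}$ and $z^I\ge z^D/17$, and ascents attaining these bounds can be found in polynomial time. Consequently,*
$$SL_{\phi^*}\le\tfrac{16}{9}\,z^I+11\,n\sqrt{SL_{\phi^*}}\qquad\text{and}\qquad SL_{\phi^*}\le31\,z^I .$$

*Proof.* We first describe a rounding step, then build nested edge sets, and finally evaluate them.

*Rounding.* For an edge set $F$ and $y\in[0,1]$, there is a subset $F'\subseteq F$ with $|F'|\ge y|F|$ and $\deg_{F'}(v)\le y\deg_F(v)+2$ for all $v$. To find it, orient $F$ arbitrarily and split each node into a tail copy and a head copy. In the resulting bipartite graph, bound the degree of each copy by $y$ times its degree, rounded up. The constant vector $y$ is feasible. By total unimodularity, some edge set of size at least $y|F|$ is feasible too.

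*Nested sets.* Put $j_e=\lceil f_e^{-1/2}\rceil$ and $g_e^j=\min\{1,j^2/j_e^2\}$. Set $F_j=E$ for $j\ge\max_ej_e$. For smaller $j\ge1$, obtain $F_j$ from $F_{j+1}$ by keeping all edges with $j_e\le j$ and rounding the other edges with $y=j^2/(j+1)^2$. Downward induction gives
$$|F_j|\ge\sum_eg_e^j,\qquad\qquad \deg_{F_j}(v)\le\sum_{e\ni v}g_e^j+2(j+1).$$
Indeed, edges with $j_e\le j$ lie in $F_j$ and have $g_e^j=g_e^{j+1}=1$. All other edges have $g_e^j=y\,g_e^{j+1}$. The degree error becomes at most $2(j+2)y+2\le2(j+1)$. Since $g_e^j\le j^2f_e$, the maximum degree of $F_j$ is at most $(j+1)^2+1$.

For $B\ge1$, let $A(B)=F_j$ with $j=\lceil\sqrt B\rceil+1$. We claim that $g_e^j\ge\min\{1,Bf_e\}$. If $Bf_e\ge1$, this holds because $j\ge j_e$. Otherwise, $j/j_e\ge(\sqrt B+1)/(f_e^{-1/2}+1)\ge\sqrt{Bf_e}$. Therefore
$$|A(B)|\ge\sum_e\min\{1,Bf_e\},\qquad \max_v\deg_{A(B)}(v)\le(\sqrt B+3)^2+1\le B+16\sqrt B\le17B .$$

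*Evaluation.* At step $k<T$, use the active set $A(b(k))$, and let $b_k$ be its maximum degree. At later steps, use the empty set. These sets are nested. By (2), step $k<T$ contributes at least $r(k)-16k\sqrt{b(k)}$ to (1).

From $b(k)\le r(k-1)-r(k)$ we get $\sum_kk\,b(k)\le z^D$. From $T\le n/2$ we get $\sum_{k<T}k\le n^2/8$. By the Cauchy–Schwarz inequality, the total loss is at most $16\sqrt{z^Dn^2/8}\le6n\sqrt{z^D}$.

For the second bound, use $A(b(17k))$ while $17k<T$. By (2), step $k$ contributes at least $r(17k)$. As $r$ is nonincreasing, $\sum_{k\ge0}r(17k)\ge z^D/17$.

The two consequences follow from $z^D\le SL_{\phi^*}\le\frac{16}9z^D$. ∎

## 5. Worst-case instances

Bansal et al. [2] obtain the gap $16/9$ from disjoint cliques whose sizes follow a power law. We adapt their construction to every $p$. We also replace the cliques by triangle-free graphs, for which the formulation of [15] has no triangle inequalities.

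We use two results on uniformly random $j$-regular graphs, for fixed $j\ge3$ and order tending to infinity.

- For every $\varepsilon>0$, with probability tending to one, all adjacency eigenvalues except the largest have absolute value at most $2\sqrt{j-1}+\varepsilon$ [9].
- The probability of being triangle-free tends to a positive limit [4].

Hence there is a triangle-free $j$-regular graph $H_j$ whose smallest eigenvalue is at least $-2\sqrt j$. Consider a set containing a fraction $q$ of its $\nu$ nodes. Splitting its indicator vector into a constant part and an orthogonal part shows that the number of edges inside the set is at least
$$\nu\big(jq^2/2-\sqrt j\big).\tag{8}$$

**Theorem 8.** *For every $p\ge1$, there is a sequence of triangle-free graphs with*
$$\min_\phi\sum_ec_\phi(e)^p\ge\big(\kappa_p^{\,p+1}-o(1)\big)\,z_p .$$
*For $p=1$, these graphs also satisfy $SL_{\phi^*}/n^2\to\infty$.*

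*Proof.* Put $a=1/(p+1)$ and $\kappa=\kappa_p=2/(1+a)$. Let $M\to\infty$, and take $N$ sufficiently large in terms of $M$. For each $j=3,\dots,M$, the graph contains an even number of disjoint copies of $H_j$. Together they have
$$N_j=(1+o(1))\,2aN\,j^{-1-a}$$
nodes, uniformly in $j$. We bound the LP value first and then the value of a labeling.

*The LP value.* Sort the nodes by nonincreasing degree and form consecutive pairs. Both nodes of a pair have the same degree. Give each node of the $i$-th pair one half of label $i$ and one half of label $n/2+i$. Put $d_e^k=x_u^k+x_v^k$ for $k\le n/2$, and $d_e^k=0$ otherwise. This solution is feasible.

Its cost is $\sum_{j=1}^M\sum_{i\le P_j}i^p$, where $P_j$ is the number of pairs of degree at least $j$. We have $P_1=P_2=P_3$, and $P_j\le(1+o(1))N(j-1)^{-a}$ for $j\ge3$. Using $\sum_{i\le P}i^p\le a(P+1)^{p+1}$, we obtain
$$z_p\le(1+o(1))\,aN^{p+1}\ln M.\tag{9}$$

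*The value of a labeling.* Define
$$\psi(y)=\min_{0\le q\le1}\big(1-q+yq^2/2\big)=\begin{cases}y/2&y\le1,\\ 1-1/(2y)&y\ge1.\end{cases}$$
Then
$$\int_0^\infty y^{-1-a}\psi(y)\,dy=\frac1{2(1-a)}+\frac1a-\frac1{2(1+a)}=\frac1{a(1-a^2)} .$$

Let $S\subseteq V$, let $U(S)$ be the number of edges not covered by $S$, and let $\lambda\in[\ln M,\,M/\ln M]$. Every copy contributes a nonnegative amount to $\lambda|S|+U(S)$. By (8), a copy of $H_j$ contributes at least $\lambda\psi(j/\lambda)-\sqrt j$ per node.

Fix $\eta\in(0,1)$. For large $M$, the range $\eta\lambda\le j\le\lambda/\eta$ lies in $[3,M]$. Summing over this range gives a Riemann sum, and uniformly in $S$ and $\lambda$,
$$\lambda|S|+U(S)\ge2aN\lambda^{1-a}\Big(\int_\eta^{1/\eta}y^{-1-a}\psi(y)\,dy-o(1)\Big).$$
Since $\eta$ is arbitrary,
$$\lambda|S|+U(S)\ge(1-o(1))\,\frac{\kappa N\lambda^{1-a}}{1-a}.$$

Now let $\phi$ be any labeling. Put $t=\kappa N\lambda^{-a}$, and let $S$ consist of the first $\lfloor t\rfloor$ nodes. As $a/(1-a)=1/p$, we get
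$$R_\phi(\lfloor t\rfloor)\ge(1-o(1))\,\frac{\lambda t}{p}=(1-o(1))\,\frac{(\kappa N)^{p+1}}{p\,t^p}.$$
As $\lambda$ runs through its range, $\ln t$ covers an interval of length $(1-o(1))\,a\ln M$. Therefore
$$\sum_ec_\phi(e)^p=\int_0^\infty p\,t^{p-1}R_\phi(\lfloor t\rfloor)\,dt\ge(1-o(1))\,\kappa^{p+1}aN^{p+1}\ln M .$$
Comparison with (9) proves the first claim. The second follows from $n=O(N)$. ∎

By Theorems 5 and 8,
$$\sup_G\frac{SL_{\phi^*}}{z^D}=\sup_G\frac{SL_{\phi^*}}{z_{LP}}=\frac{16}{9},$$
and the second supremum does not change when all triangle inequalities are added. Theorem 8 also shows that $16/9$ is the exact asymptotic factor for integral ascents when $SL_{\phi^*}/n^2\to\infty$. Finally, $z_p/m$ can be made arbitrarily large by increasing $N$, so the factor $\kappa_p^{1+1/p}$ in Theorem 6 cannot be lowered.

## 6. Conclusions

We determined the worst-case quality of dual ascent for the $S$-labeling problem. With gradually deactivated edges, a near-linear-time ascent has the same worst-case factor $16/9$ as the LP-relaxation of (F2) with all triangle inequalities. The proof rests on identity (5), in which the contribution of the later end-node of each edge cancels. The same identity gives one random labeling with guarantees for all prefixes and all $\ell_p$-norms.

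Several questions remain open: i) whether integral ascents achieve $16/9$ on every graph, which we proved only asymptotically; ii) what the worst-case factor is for the particular deletion rule in the extended heuristic of [15], which we did not analyze; iii) whether the $3/4$-guarantee can be attained for all $k$ by a single deterministic labeling; and iv) how the bound performs within branch-and-bound, as we carried out no computational study. It also remains to narrow the distance to the hardness threshold of $1.0748$, which holds under the Unique Games Conjecture [14]. By Theorem 8, this cannot be done by comparison with a dual solution of (F2).
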